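# Orderings of a Nominal Attribute That Serve Every Impurity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two classes, the values of a nominal attribute can be sorted so that, for every concave impurity measure, some cut of the sorted list is an optimal binary split. We ask how well $t$ orderings, built without knowing the measure, can play this role for $k$ classes, and we answer the question up to constant factors for all $k$ and $t$.

The best approximation ratio of one ordering is $\Theta(k)$. A second ordering reduces it to $\Theta(\log k/\log\log k)$. For every $t\ge2$ it is $\Theta(1+\lambda/\log(2+\lambda))$, where $\lambda=\log_t k$, and orderings attaining it can be computed in polynomial time. In contrast, the $2^k$ orderings of `Hypercube Cover` together have ratio $\Theta(k)$.

For the restricted class of measures of Laber, Molinaro and Mello Pereira, which contains Gini and Entropy, we show that the single ordering of `LargestClassAlone` has ratio exactly 2. The previous bound was $3+\sqrt3$.

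## 1 Introduction

A decision tree inducer that meets a nominal attribute with $n$ values faces exponentially many binary splits. A common remedy is to sort the values and try only the $n-1$ cuts of the list. Equivalently, one replaces the attribute by a numerical column, or by a few such columns.

For two classes this loses nothing. Breiman et al. [1] proved that sorting by the frequency of one class always exposes an optimal split. Their ordering does not depend on the impurity measure, so the attribute can be encoded before the splitting criterion is chosen.

For $k$ classes, Laber, Molinaro and Mello Pereira [10] gave two approximation algorithms. Both consult the measure only to choose among the cuts of orderings that were built without it. Their guarantees, however, need a curvature condition that the two-class theorem does not. This suggests our question: *how many orderings are needed to serve all impurity measures?*

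### 1.1 Problem Description

An instance is a collection $V$ of $n\ge2$ non-null vectors in $\mathbb Z_{\ge0}^k$, called *values*. The coordinate $v_i$ counts the examples of class $i$ that have value $\mathbf v$. Write $|\mathbf x|=\sum_i x_i$. Let $\mathcal F$ be the family of measures

$$I(\mathbf x)=|\mathbf x|\sum_i f(x_i/|\mathbf x|),\qquad I(\mathbf 0)=0,$$

where $f$ is continuous and concave on $[0,1]$ and $f(0)=f(1)=0$. The class $\mathcal C$ of [10] further requires that $f$ be strictly concave and satisfy

$$f(p)\le \frac pq f(q)+q f\Big(\frac pq\Big)\qquad(0<p\le q\le1).\tag{P3}$$

We identify a set of values with the sum of its vectors. The impurity of a split $(L,R)$ of $V$ is $I(L)+I(R)$, and $\mathsf{opt}_I(V)$ is its minimum.

A *cut* of an ordering of $V$ is a split into a prefix and a suffix. A family of orderings is *$\rho$-universal* if, for every $I\in\mathcal F$, one of them has a cut of impurity at most $\rho\cdot\mathsf{opt}_I(V)$. Let $\rho(k,t)$ be the infimum of the $\rho$ for which every instance with at most $k$ classes has a $\rho$-universal family of at most $t$ orderings.

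The algorithm `Hypercube Cover` (`HcC`) of [10] sorts the values by $\mathbf d\cdot\mathbf v/|\mathbf v|$ for every $\mathbf d\in\{0,1\}^k$ and returns the best cut. `LargestClassAlone` (`LCA`) uses only the $\mathbf d$ that indicates the largest class, and runs in $O(nk+n\log n)$ time.

### 1.2 Our Results

Our main result is that, for $k\ge3$ and $t\ge2$,

$$\rho(k,1)=\Theta(k),\qquad \rho(k,t)=\Theta\left(1+\frac{\log_t k}{\log(2+\log_t k)}\right).$$

The constants are absolute, so the bounds do not depend on the number of values or examples. The second ordering brings an exponential improvement, while later ones help slowly: a constant ratio takes $k^{\Theta(1)}$ orderings. Section 3 gives polynomial-time constructions and Section 4 gives the matching lower bounds, which are unconditional.

Section 4 also shows that (P3) cannot be removed from the analysis of `HcC`. Its ratio over $\mathcal F$ is $\Theta(k)$, and it is $\Omega(k^{1/4})$ already for the Kearns–Mansour function $f(x)=\sqrt{x(1-x)}$ [9]. These lower bounds apply in particular to the usual encoding by $k$ class-frequency columns, whose orderings are among those of `HcC`.

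In Section 5 we prove that `LCA` is a 2-approximation for every measure in $\mathcal C$, and that 2 is tight for the class. In [10], the ratio 2 for all of $\mathcal C$ required the $2^k$ orderings of `HcC`. The bounds there for `LCA` were $3+\sqrt3$ in general, 3 for Entropy and 2 for Gini.

### 1.3 Related Work

Coppersmith et al. [4] proposed a multiclass heuristic that orders the values along a principal direction, and Wright and König [13] studied ordering heuristics in random forests. The closest work to ours is [10]. Cicalese and Laber [3] extended it to multiway partitions, still within $\mathcal C$. Laber and Murtinho [11] obtained an approximation scheme for Gini alone through $k$-means. Nguyen et al. [12] treated more general concave measures, with a ratio that depends on the measure and the instance. We know of no earlier study of orderings that must serve all of $\mathcal F$.

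Serving many objectives with few solutions has been studied for symmetric norms [2, 6, 8], where such a set of solutions is called a portfolio. From that literature we borrow the geometric grouping of coordinates and the concatenation of solutions with doubling budgets. Its results do not apply here, since our objectives are concave and we count orderings. The chain in Lemma 3.3 is the classical density decomposition of a submodular function [5]. Lemma 5.1 is a fractional form of the main argument of [10].

## 2 Preliminaries

For $S\subseteq V$, $S_i$ is its number of examples of class $i$, $|S|$ is its number of examples, and $\#S$ is its number of values. Let $\mathbf u=\sum_{\mathbf v\in V}\mathbf v$ and $N=|\mathbf u|$, with the classes numbered so that $u_1\ge u_2\ge\cdots$. We write

$$\bar x=|\mathbf x|-x_1,\qquad e(\mathbf x)=|\mathbf x|-\max_i x_i .$$

Class $i$ is the *majority* of $\mathbf x$ if $x_i>|\mathbf x|/2$. The unit vectors are denoted by $\mathbf e_i$.

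### 2.1 Impurity Measures

For $I\in\mathcal F$ define

$$F(x,y)=(x+y)f\Big(\frac x{x+y}\Big),\qquad H(x,y)=F(x,y)+F(y,x),\qquad\kappa=F(1,1),$$

with $F(0,0)=0$. Then $I(\mathbf x)=\sum_iF(x_i,|\mathbf x|-x_i)$, and $H$ is the two-class impurity. We use the following elementary facts throughout.

- $F$, $H$ and $I$ are non-negative, concave and positively homogeneous. Hence they are superadditive and non-decreasing. In particular, the trivial split $(V,\emptyset)$ is never better than another split, so we may count it as a cut.
- $F$ and $H$ vanish on the axes, so they are subadditive in each argument separately.
- Replacing two coordinates by two with the same sum and a maximum at least as large does not increase $I$. Merging two classes is a special case.
- $F(x,y)\ge\kappa\min\{x,y\}$ and $H(x,y)\le\kappa(x+y)$. The first inequality gives

$$I(\mathbf x)\ge\kappa\min\{|\mathbf x|,2e(\mathbf x)\}\ge\kappa\, e(\mathbf x).\tag{2.1}$$

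**Lemma 2.1.** *If $0\le m\le|\mathbf x|$ and $\max_ix_i\le\max\{m,|\mathbf x|-m\}$, then $H(m,|\mathbf x|-m)\le I(\mathbf x)$.*

*Proof.* If $\mathbf x$ has no majority, then $I(\mathbf x)\ge\kappa|\mathbf x|\ge H(m,|\mathbf x|-m)$. Otherwise the third fact gives $I(\mathbf x)\ge H(\max_ix_i,e(\mathbf x))\ge H(m,|\mathbf x|-m)$. ∎

### 2.2 The ordering of `LCA`

**Lemma 2.2.** *For every $S\subseteq V$ there is a random set $P$, always a prefix or a suffix of the ordering of `LCA`, with $\mathbb E[P_1]=S_1$ and $\mathbb E|P|=|S|$.*

*Proof.* Any linear function $\alpha S_1+\beta|S|$ is maximized over subsets of $V$ by $\{\mathbf v:\alpha v_1/|\mathbf v|+\beta>0\}$, which is a prefix or a suffix. So every point $(S_1,|S|)$ lies in the convex hull of the points given by prefixes and suffixes. ∎

## 3 Universal Orderings for Impurity Measures in $\mathcal F$

We first give a condition, free of any measure, under which one split is almost as good as another. We then build orderings whose prefixes meet it.

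### 3.1 A sufficient condition

For an integer $z\ge1$ let

$$G_z(S)=\sum_{i\ge2}\min\{S_i/z,\,1\}.$$

This function is non-decreasing and submodular in $S$, and non-increasing in $z$. We say that $L'$ is *$\rho$-dominated* by $L$ if $G_z(L')\le\rho\, G_z(L)$ for all integers $z\ge1$. We also use two weights,

$$\mu_1(S)=|S|,\qquad\mu_2(S)=S_1 .$$

**Lemma 3.1.** *For every split, one can name its sides $L,R$ and choose $b\in\{1,2\}$ so that the following holds. If $\rho\ge2$, $\mu_b(U)\le\rho\,\mu_b(R)$, and $V\setminus U$ is $\rho$-dominated by $L$, then*

$$I(U)+I(V\setminus U)\le18\rho\,\big(I(L)+I(R)\big)\qquad\text{for all }I\in\mathcal F.$$

*Proof.* For a class $c$ put

$$J_c(\mathbf x)=F(|\mathbf x|,|\mathbf x|-x_c)+\sum_{i\ne c}F(x_i,|\mathbf x|).$$

Monotonicity, subadditivity and $F(y,y)=\kappa y$ give

$$I(\mathbf x)\le J_c(\mathbf x)\le I(\mathbf x)+2\kappa(|\mathbf x|-x_c).\tag{3.1}$$

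Let $Q=I(L)+I(R)$ and $E=e(L)+e(R)$. By (2.1), $\kappa E\le Q$.

**Case 1: $\bar u\le2E$.** Take $b=1$ and let $L$ be the side with more examples. Then $N\le2|L|$, and (3.1) gives $J_1(L)+J_1(R)\le Q+2\kappa\bar u\le5Q$.

**Case 2: $\bar u>2E$.** Let $a\le a'$ be most frequent classes of the two sides. If $a=a'$, then $E=N-u_a\ge\bar u$, a contradiction. If $a<a'$ and $a'\ge3$, one of the classes $1,2$ is counted entirely in $E$. Then $u_{a'}\le E$ and $\bar u\le N-u_a\le E+u_{a'}\le2E$, again a contradiction.

So we can name the sides so that class 1 is most frequent in $L$ and class 2 in $R$. Take $b=2$. By (3.1), $J_1(L)+J_2(R)\le3Q$. Since $\bar u=E+R_2-R_1$, we have

$$E<R_2-R_1\le u_1-R_1=L_1 .$$

Thus $|R|=R_2+e(R)\le L_1+2E\le3|L|$, and so $N\le4|L|$. Moreover $\bar u\le2R_2$, which gives $|U|\le U_1+\bar u\le\rho R_1+2R_2\le\rho|R|$.

In both cases we have shown

$$|U|\le\rho|R|,\qquad \frac N{|L|}\big(J_1(L)+J_b(R)\big)\le12Q.\tag{3.2}$$

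Let $J^*=F(N,\bar L)+\sum_{i\ge2}F(L_i,N)$, which is at most $(N/|L|)J_1(L)$.

First consider $L'=V\setminus U$. Domination with $z=N$ gives $\bar{L'}\le\rho\bar L$. On $\{0,\dots,N\}$, the concave non-decreasing function $F(\cdot,N)$ is a non-negative combination of the functions $\min\{\cdot,z\}$. Hence domination gives $I(L')\le J_1(L')\le\rho J^*$.

Next, $U_i\le R_i+L_i$ for $i\ge2$, and $U_1\le\rho R_1$ if $b=2$. Therefore $|U|-U_b\le\rho(|R|-R_b)+\bar L$. Applying subadditivity to each term of $J_b(U)$, and using $|U|\le\min\{\rho|R|,N\}$, we get $I(U)\le\rho J_b(R)+J^*$.

By (3.2), the two bounds add up to at most $12(\rho+1)Q\le18\rho Q$. ∎

**Theorem 3.2.** *The ordering of `LCA` is $18k$-universal.*

*Proof.* Given a split, take $L,R,b$ from Lemma 3.1 and apply Lemma 2.2 to $R$. A non-negative random variable exceeds twice its mean with probability less than $1/2$. So some prefix or suffix $U$, with complement $L'$, satisfies $\mu_b(U)\le2\mu_b(R)$ and $\bar{L'}\le2\bar L$. For every $z$,

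$$zG_z(L')\le\min\{2\bar L,kz\}\le k\min\{\bar L,z\}\le k\,zG_z(L).$$

Lemma 3.1 now applies with $\rho=k$. ∎

### 3.2 Density chains

We must approximate the set $R$ without knowing it. The next lemma provides a chain that contains either a light set that is good enough or a heavier set that lies mostly in $R$.

**Lemma 3.3.** *Let $W$ be a finite set with positive additive weights $\mu$. Let $G$ be non-decreasing and submodular on $W$, with $G(\emptyset)=0$. There is a chain $W=D_0\supset\dots\supset D_r=\emptyset$ with the following property, where $D[\delta]$ denotes its largest member of weight at most $\delta$.*

*For all $\delta>0$ and $L\subseteq W$, if $G(W\setminus D[\delta])>2G(L)$, then some member $D$ has $\mu(D)>\delta$ and $\mu(D\setminus L)>\mu(D)/2$.*

*Proof.* Write $A_j=W\setminus D_j$. Choose a non-empty $B_j\subseteq D_{j-1}$ minimizing

$$\theta_j=\frac{G(A_{j-1}\cup B_j)-G(A_{j-1})}{\mu(B_j)},$$

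and let $D_j=D_{j-1}\setminus B_j$. We have $\theta_j\le\theta_{j+1}$, since otherwise $B_j\cup B_{j+1}$ would be a better choice than $B_j$. Put $\theta_0=0$. Submodularity and the minimality of $\theta_j$ give

$$G(L)\ge\sum_j\theta_j\,\mu(L\cap B_j)=\sum_j(\theta_j-\theta_{j-1})\,\mu(L\cap D_{j-1}).$$

Let $D[\delta]=D_p$. If the required member does not exist, then $2\mu(L\cap D_{j-1})\ge\mu(D_{j-1})$ for all $j\le p$. Hence

$$2G(L)\ge\sum_{j\le p}(\theta_j-\theta_{j-1})\mu(D_{j-1})\ge\sum_{j\le p}\theta_j\mu(B_j)=G(W\setminus D[\delta]).\qquad∎$$

For our functions $G_z$, each $B_j$ can be found in polynomial time by binary search on $\theta_j$ and submodular minimization [7], trying each element as a forced member.

### 3.3 The `Grow` procedure

Fix integers $C\ge2$ and $M\ge1$ with $C^{CM-1}\ge4k$. For each *level* $j=0,\dots,CM-1$ let $s_j=C^j/4$. Divide the levels into $M$ *blocks* of $C$ levels each.

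A *plan* is a sequence of positive integers that has exactly $M$ ones, ends with a one, and whose other terms add up to less than $2M$. If $M=1$ there is only one plan. In general there are at most $2^{3M-2}$, because deleting the last term leaves a sequence of sum at most $3M-2$.

The procedure keeps a set $U$ and a weight unit $\delta$. For $W=V\setminus U$, let $D_z[\cdot]$ refer to the chain of Lemma 3.3 for $G_z$ on $W$. We say that $z$ *passes* level $j$ if

$$G_z(W\setminus D_z[\delta])\le2s_j .$$

The value $z=4N$ always passes. So bisection finds a passing $z_j$ such that either $z_j=1$ or $z_j-1$ fails. This does not require passing to be monotone in $z$. All choices are made by a fixed rule.

**Algorithm 1** `Grow`($\mu$: weight, $q$: budget, plan)

1. Set $U\leftarrow\{\mathbf v:\mu(\mathbf v)=0\}$ and $\delta\leftarrow2q/M$. Start at the first block.
2. For each term $m$ of the plan:
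   - Set $W\leftarrow V\setminus U$ and compute $z_j$ for every level $j$ of the current block.
   - If $m=1$, add all the sets $D_{z_j}[\delta]$ to $U$ and move to the next block.
   - If $m\ge2$, add all the sets $D_{z_j-1}[m\delta]$ with $z_j>1$ to $U$.
3. Return $U$.

**Lemma 3.4.** *The output of `Grow` always has $\mu(U)\le6Cq$. For every split $(L,R)$ with $\mu(R)\le q$, there is a plan for which $V\setminus U$ is $2C$-dominated by $L$.*

*Proof.* A term $m$ adds weight at most $Cm\delta$, and the terms of a plan sum to less than $3M$. This proves the first claim.

For the second, let $y_j$ be the least integer $z\ge1$ with $G_z(L)\le s_j$. We choose the plan term by term while the procedure runs.

If $z_j\le y_j$ for all levels of the current block, choose the term 1. From then on, these levels satisfy

$$G_{y_j}(V\setminus U)\le2s_j.\tag{3.3}$$

Otherwise some level of the block has $z:=z_j-1\ge y_j$. This $z$ fails, while $G_z(L\cap W)\le s_j$. By Lemma 3.3, its chain has a member $D$ with $\mu(D)>\delta$ and $\mu(D\cap R)>\mu(D)/2$. Choose the term $m=\lceil\mu(D)/\delta\rceil\ge2$. Since $D\subseteq D_z[m\delta]$, this step increases $\mu(U\cap R)$ by more than $(m-1)\delta/2\ge m\delta/4$.

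The terms of the second kind therefore sum to less than $4q/\delta=2M$. So the process ends with a valid plan, and (3.3) holds at every level for the final set $L'=V\setminus U$.

It remains to check domination at each integer $z\ge1$. Suppose first that $G_z(L)>1/4$. Let $j\ge1$ be the least level with $G_z(L)\le s_j$, which exists because $s_{CM-1}\ge k$. Then $y_j\le z$, and

$$G_z(L')\le2s_j=2Cs_{j-1}\le2C\,G_z(L).$$

Now suppose that $G_z(L)\le1/4$. No term of the sum is truncated, so $G_z(L)=\bar L/z$. For the same reason $y_0=\max\{1,4\bar L\}$, and (3.3) gives $\bar{L'}\le y_0/2$. As $\bar{L'}$ is an integer, $\bar{L'}\le2\bar L$. Hence $G_z(L')\le2G_z(L)$. ∎

**Theorem 3.5.** *Let $t\ge2$ and $\lambda=\log_tk$. An $O(1+\lambda/\log(2+\lambda))$-universal family of at most $t$ orderings can be computed in polynomial time.*

*Proof.* We may assume $t\le k$. Let $M=\max\{1,\lfloor\log_8t\rfloor\}$, and let $C\ge2$ be the least integer with $C^{CM-1}\ge4k$. This inequality holds as soon as $C\log C\ge2\log(4k)/M$, so $C=O(1+\lambda/\log(2+\lambda))$.

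We build one ordering for each weight $\mu_b$ and each plan, which makes at most $t$ in all. It starts with the values of weight zero. Then, for $q=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, it lists the values returned by `Grow` that have not yet appeared. Any remaining values come last.

Given a split, take $L,R,b$ from Lemma 3.1. If $\mu_b(R)=0$, let $U$ be the prefix of weight zero, which contains $R$. Otherwise, let $q$ be the least power of two with $q\ge\mu_b(R)$, take the plan of Lemma 3.4, and let $U$ be the prefix completed in round $q$. Summing over the rounds gives $\mu_b(U)\le12Cq\le24C\mu_b(R)$.

In either case $V\setminus U$ is $2C$-dominated by $L$. Lemma 3.1 with $\rho=24C$ shows that the family is $432C$-universal. ∎

The proof gives slightly more than universality. For every split, one and the same cut is within a factor $432C$ of it under all measures.

## 4 Lower Bounds

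We specify a measure by a concave homogeneous function $F$ that vanishes on the axes, so that $f(p)=F(p,1-p)$. Some of these functions are piecewise linear. Adding a small multiple of Gini makes them strictly concave and changes the ratios by arbitrarily little.

### 4.1 One ordering

**Theorem 4.1.** $\rho(k,1)\ge(k-2)/10$.

*Proof.* Let $m=k-2\ge1$ and $D=m^2$. With $\mathbf 0,\mathbf 1\in\mathbb Z^m$, consider the four values

$$\mathbf a=(mD,0,\mathbf 0),\quad\mathbf b=(0,mD,\mathbf 0),\quad\mathbf a'=(D,0,\mathbf 1),\quad\mathbf b'=(0,D,\mathbf 1).$$

The Gini impurity, given by $f(x)=x(1-x)$, lies between $e(\mathbf x)$ and $2e(\mathbf x)$. Under it, the split $\{\mathbf a,\mathbf a'\},\{\mathbf b,\mathbf b'\}$ costs at most $4m$. Every other split mixes classes 1 and 2 and costs at least $D=m^2$.

For $F(x,y)=\min\{Nx,y\}$, a side $S$ in which $c$ classes occur has impurity $(c-1)|S|$. The split $\{\mathbf a,\mathbf b\},\{\mathbf a',\mathbf b'\}$ costs $2mD+(m+1)(2D+2m)\le10mD$. Every other split puts a primed value with an unprimed one and costs at least $m^2D$.

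An ordering of four values has only one cut into two pairs, so it misses one of these two splits. ∎

### 4.2 Several orderings

**Theorem 4.2.** *For $t\ge2$ and $\lambda=\log_tk$, we have $\rho(k,t)=\Omega(1+\lambda/\log(2+\lambda))$.*

*Proof.* Since $\rho(k,t)\ge1$, we may assume that $\lambda$ exceeds a large constant. Let $h=\lceil\log_2t\rceil+1$, and let $K$ be the largest integer with $K^{2Kh+1}\le k$. Then $K\ge2$ and $K=\Omega(\lambda/\log\lambda)$.

The instance has $n=2Kh$ values, with $D$ examples each. Value $j$ has $K^j$ private classes, each with $x_j=K^{2(n-j)}$ examples. Its other examples belong to class 1. There are at most $K^{n+1}\le k$ classes. The total $\bar u$ does not depend on $D$, and we take $D\ge2\bar u$.

For a set $J$ of $2h$ values define

$$F_J(x,y)=\sum_{j\in J}K^{-j}\min\{nDx/x_j,\;y\}.$$

In any split, class 1 contributes at most $\bar u\le D$ in total. If value $i$ lies on side $S$, its private classes contribute

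$$\sum_{j\in J}K^{i-j}\min\{nDK^{2(j-i)},\;D\cdot\#S-x_i\}.$$

The term $j=i$, when present, lies between $D\cdot\#S/2$ and $D\cdot\#S$. A term $j\ne i$ is at most $nDK^{-|i-j|}$. Over all $i$ and all $j\in J$, the latter terms sum to at most $2h\cdot nD\cdot2/(K-1)\le16h^2D$. The split that separates $J$ from the other values thus shows

$$\mathsf{opt}\le4h^2D+16h^2D+D\le21h^2D.$$

Now fix $t$ orderings and choose $J$ uniformly at random. A fixed set of at most $n/16$ values contains $h$ or more members of $J$ with probability at most $\binom{2h}h16^{-h}\le4^{-h}$. Since $2t<4^h$, some $J$ has fewer than $h$ members among the first $\lfloor n/16\rfloor$ values of each ordering, and fewer than $h$ among the last $\lfloor n/16\rfloor$.

Every cut has a side with at least $h$ members of this $J$, and that side must have more than $n/16$ values. The cut therefore costs at least $hnD/32=Kh^2D/16$ under $F_J$. Hence $\rho(k,t)\ge K/336$. ∎

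Theorems 3.2, 3.5, 4.1 and 4.2 together prove our main result.

### 4.3 `Hypercube Cover` without (P3)

**Theorem 4.3.** *The worst-case ratio of `HcC` over $\mathcal F$ is $\Theta(k)$. For $f(x)=\sqrt{x(1-x)}$ it is $\Omega(k^{1/4})$.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bounds, take classes 1 and 2 together with $m$ *rare* classes. Consider the following values, where $Z=2mY$ and class 1 fills the remaining examples.

| value | examples | class 2 | each rare class |
|---|---|---|---|
| $\mathbf a$ | $hD$ | $0$ | $0$ |
| $\mathbf p$ | $D$ | $X$ | $1$ |
| $\mathbf r$ | $D$ | $Z$ | $Y$ |
| $\mathbf b$ | $hD$ | $2hZ$ | $2h$ |

The two constant directions tie all values, and we let them keep the listed order. For any other $\mathbf d$ we may assume $d_1=0$, since complementing $\mathbf d$ reverses the scores. If $d_2=1$, the score of $\mathbf r$ lies strictly between those of $\mathbf a$ and $\mathbf b$. If $d_2=0$, the score of $\mathbf p$ does. So `HcC` never examines the split $\{\mathbf a,\mathbf b\},\{\mathbf p,\mathbf r\}$, and its output puts $\mathbf p$ or $\mathbf r$ with $\mathbf a$ or $\mathbf b$. Below we let $D\to\infty$.

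For the first claim take $h=m$, $Y=m^2$, $X=m^5$ and

$$F(x,y)=\tfrac1m\min\{mDx/Y,\,y\}+\min\{mDx/X,\,y\}.$$

Class 1 contributes $o(D)$. For the other classes, the two terms contribute at most $4D$ and $6D$ on $\{\mathbf a,\mathbf b\}$, and at most $4D$ each on $\{\mathbf p,\mathbf r\}$. So $\mathsf{opt}\le19D$. The output of `HcC` costs at least $mD$: through the first term on the rare classes if $\mathbf r$ is with a large value, and through the second term on class 2 if $\mathbf p$ is.

For the second claim, $F(x,y)=\sqrt{xy}$, and each side $S$ has impurity $\Theta\big(\sqrt{|S|}\sum_{i\ge2}\sqrt{S_i}\big)$. Take $m=h^2$, $Y=m$ and $X=m^3$. The missed split costs $O(m^{3/2}\sqrt D)$, whereas the output costs $\Omega(m^{3/2}\sqrt{hD})$. The ratio is $\Omega(m^{1/4})$. ∎

## 5 Improved Approximation for Impurity Measures in $\mathcal C$

Under (P3), one ordering suffices for the ratio 2. We use (P3) through two inequalities for non-negative real vectors:

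$$I(\mathbf x+\mathbf y)\le H(|\mathbf x|,|\mathbf y|)+I(\mathbf x)+I(\mathbf y),\tag{5.1}$$

$$I(\mathbf x+\mathbf y)\le I\big((|\mathbf y|,\mathbf x)\big)+I(\mathbf y).\tag{5.2}$$

Here $(|\mathbf y|,\mathbf x)$ is $\mathbf x$ with one extra coordinate. Inequality (5.1) is the Subsystem Property [10, Lemma 2.5]. To verify both, let $s=|\mathbf x|+|\mathbf y|$. Subadditivity gives $I(\mathbf x+\mathbf y)\le s\sum_i f(x_i/s)+s\sum_i f(y_i/s)$. Property (P3) with $q=|\mathbf y|/s$ bounds the second sum by $F(|\mathbf y|,|\mathbf x|)+I(\mathbf y)$, which proves (5.2). Bounding the first sum in the same way proves (5.1).

Fix an optimal split $(A,B)$ and let $Q=I(A)+I(B)$. Apply Lemma 2.2 to $A$, let $A'$ be the expected count vector of the random set, and let $B'=\mathbf u-A'$. These vectors have the same totals and first coordinates as $A$ and $B$. By concavity,

$$I(\texttt{LCA})\le I(A')+I(B').$$

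For $S\in\{A,B\}$ write $h_S(m)=H(m,|S|-m)$.

**Lemma 5.1.** *Let $\mathbf 0\le Y\le\mathbf u$, and let $m$ be either $\sum_i\min\{A'_i,Y_i\}$ or $\sum_i(Y_i-B'_i)^+$. Then*

$$I(\texttt{LCA})\le I(Y)+I(\mathbf u-Y)+h_A(m)+h_B(|Y|-m).$$

*Proof.* Let $\mathbf y$ be the vector of the summands that define $m$. Then $\mathbf 0\le\mathbf y\le A'$ and $\mathbf 0\le Y-\mathbf y\le B'$. Apply (5.1) to $A'=\mathbf y+(A'-\mathbf y)$ and to $B'=(Y-\mathbf y)+(B'-Y+\mathbf y)$. By superadditivity, the four parts have total impurity at most $I(Y)+I(\mathbf u-Y)$. ∎

The improvement over [10] comes from choosing $Y$ according to the majorities of the optimal split.

**Theorem 5.2.** *`LCA` is a 2-approximation for every measure in $\mathcal C$.*

*Proof.* Call a side *regular* if it has no majority or its majority is class 1. By Lemma 2.1, a regular side $S$ satisfies

$$h_S(m)\le I(S)\quad\text{whenever }\max\{m,|S|-m\}\ge S_1.\tag{5.3}$$

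Lemma 5.1 with $Y=B$ and $m_0=\sum_i(B_i-B'_i)^+$ gives

$$I(\texttt{LCA})\le Q+h_A(m_0)+h_B(m_0).\tag{5.4}$$

For both sides, $|S|-m_0=\sum_i\min\{S_i,S'_i\}\ge S_1$. In all later uses of Lemma 5.1 we take $m=\sum_i\min\{A'_i,Y_i\}$. We also write $\Gamma(x)=I((x,A_2,\dots,A_k))$, so that $\Gamma(A_1)=I(A)$.

**Case 1: both sides are regular.** The result follows from (5.3) and (5.4).

**Case 2: exactly one side is regular.** Say that $A$ is regular and $B$ has majority $b\ne1$.

*Subcase 2.1: $A_1<B_b$.* If $B'_b\ge B_b-B_1$, then $|B|-m_0\ge B_b$. Lemma 2.1 gives $h_B(m_0)\le I(B)$, and we conclude by (5.3) and (5.4).

Otherwise $A'_b\ge B_b-B'_b>B_1\ge B_b-A_1$, where the last step uses $u_1\ge B_b$. Take $Y=B+A_1(\mathbf e_1-\mathbf e_b)$. Then $\mathbf u-Y$ is $A$ with two classes merged, so $I(\mathbf u-Y)\le I(A)$. Also $I(Y)\le I(B)$, since the coordinates $(B_1,B_b)$ have become $(u_1,B_b-A_1)$. Finally, $|Y|=|B|$ and

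$$m\ge A_1+(B_b-A_1)=B_b>A_1 .$$

So $h_A(m)\le I(A)$ by (5.3), and $h_B(|B|-m)\le I(B)$ by Lemma 2.1. Lemma 5.1 gives the result.

*Subcase 2.2: $A_1\ge B_b$.* Lemma 5.1 with $Y=A_1\mathbf e_1$, followed by (5.2), gives

$$I(\texttt{LCA})\le H(A_1,\bar A)+\Gamma(|B|)+I(B).$$

Let $\Delta=|B|-A_1$. If $\Delta\le0$, each of the first two terms is at most $I(A)$ and we are done. Otherwise $0<\Delta<B_b\le A_1$, and concavity gives $\Gamma(|B|)\le2I(A)-\Gamma(A_1-\Delta)$. It is thus enough to prove

$$H(A_1,\bar A)\le\Gamma(A_1-\Delta)+I(B).\tag{5.5}$$

By Lemma 2.1, $I(B)\ge H(\Delta,A_1)\ge2\kappa\Delta$. If class 1 is the majority of $A$, then (5.5) follows from

$$H(A_1,\bar A)\le H(A_1-\Delta,\bar A)+H(\Delta,\bar A)\le\Gamma(A_1-\Delta)+H(\Delta,A_1).$$

If $A$ has no majority, (2.1) gives $\Gamma(A_1-\Delta)\ge\kappa(|A|-2\Delta)$. Then (5.5) follows from $H(A_1,\bar A)\le\kappa|A|$.

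**Case 3: $A$ and $B$ have majorities $a,b\ne1$.** Since class 1 is the largest, $a\ne b$. Let $\mathbf w=\mathbf u-u_1\mathbf e_1$ and $\eta_S=H(S_1,\bar S)\le I(S)$. By Lemma 5.1 with $Y=u_1\mathbf e_1$, it is enough to prove

$$\eta_A+\eta_B+I(\mathbf w)\le2I(A)+2I(B).\tag{5.6}$$

If $u_1\ge|B|$, then $\bar B\le A_1$, and (5.2) gives $I(\mathbf w)\le\Gamma(\bar B)+I(B)\le Q$. The case $u_1\ge|A|$ is symmetric. So assume that $d_S=|S|-u_1$ is positive for both sides. Each side has a majority of size at most $u_1$, hence

$$d_S\le e(S)<u_1,\qquad|\mathbf w|=|A|+d_B=|B|+d_A .$$

We prove (5.6) for these fixed vectors and every measure in $\mathcal F$. The inequality is linear in $f$ and involves finitely many of its values. On a finite set, $f$ agrees with a non-negative combination of the functions $\min\{x,c\}-cx$ with $0<c<1$. So we may assume

$$I(\mathbf x)=\sum_i\min\{x_i,c|\mathbf x|\}-c|\mathbf x|.$$

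*Subcase 3.1: $c\ge1/2$.* Here $I(\mathbf x)=\min\{(1-c)|\mathbf x|,e(\mathbf x)\}$, and we show $I(\mathbf w)\le I(A)+I(B)$. If $I(S)=e(S)$ on both sides, this follows from $e(\mathbf w)=N-u_1-u_2\le N-A_a-B_b$. Otherwise, say $I(A)=(1-c)|A|$. Since $I(B)\ge(1-c)d_B$, we get $I(A)+I(B)\ge(1-c)|\mathbf w|\ge I(\mathbf w)$.

*Subcase 3.2: $c<1/2$.* Let $T_S$ be the set of classes other than 1 and the majority of $S$. Then

$$\eta_S=\min\{S_1,c|S|\},\qquad I(S)=\eta_S+\sum_{i\in T_S}\min\{S_i,c|S|\}.$$

In $I(\mathbf w)$, the term of class $a$ is at most $c|\mathbf w|$, and $u_b\le u_1$. Hence

$$I(\mathbf w)\le\min\{u_1,c|\mathbf w|\}+\sum_{S\in\{A,B\}}\ \sum_{i\in T_S}\min\{S_i,c|\mathbf w|\}.$$

Since $2|S|-|\mathbf w|\ge d_S$, we have

$$2\min\{S_i,c|S|\}-\min\{S_i,c|\mathbf w|\}\ge\min\{S_i,cd_S\}.$$

Put $\sigma_S=\eta_S+\sum_{i\in T_S}\min\{S_i,cd_S\}$. The last three displays reduce (5.6) to

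$$\sigma_A+\sigma_B\ge\min\{u_1,c|\mathbf w|\}.$$

If $\eta_S=S_1$ on both sides, the left side is at least $u_1$. Otherwise, say $\eta_A=c|A|$. As $\sigma_B\ge\min\{e(B),cd_B\}=cd_B$, the left side is at least $c|\mathbf w|$. ∎

**Proposition 5.3.** *`LCA` has no approximation ratio smaller than 2 that holds for all of $\mathcal C$.*

*Proof.* For an integer $s\ge2$ let $f(x)=x-x^{s^2}$, which is strictly concave. After division by $p$, (P3) becomes $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ with $\alpha,\beta\in[0,1]$, so the measure is in $\mathcal C$. Take

$$\mathbf v_1=(s^3,0,s^2),\qquad\mathbf v_2=(1,s^3,0),\qquad\mathbf v_3=(0,0,s^2).$$

`LCA` sorts them in this order. As $s\to\infty$, each of the sides $\{\mathbf v_1\}$, $\{\mathbf v_2,\mathbf v_3\}$ and $\{\mathbf v_1,\mathbf v_2\}$ has $I(S)=(1-o(1))|S|$. So both cuts cost $(2+o(1))s^3$. Since $I(\mathbf v_2)\le s^2$, the split $\{\mathbf v_1,\mathbf v_3\},\{\mathbf v_2\}$ costs at most $s^3+3s^2$. ∎

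## 6 Final Remarks

We determined, up to constant factors, the loss incurred by encoding a nominal attribute in $t$ numerical columns before the impurity measure is known. As in [10], the guarantees concern the impurity of one split, and not its gain or the accuracy of a whole tree. We have not optimized the constants in Section 3 or tested `Grow` experimentally.

Two questions remain for the class $\mathcal C$. Proposition 5.3 uses a sequence of measures, so it leaves open the exact ratio of `LCA` for Gini and for Entropy. We also do not know whether a different single ordering achieves a ratio below 2 for the whole class.
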